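\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\Agr}{\mathcal A^{\mathrm{gr}}}
\newcommand{\co}{\operatorname{co}}

\title{When Target Updates Must Stabilize Linear Q-Learning:\\
Exogenous Contexts and a Blackwell Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known conditions under which a target network stabilizes Q-learning with
linear function approximation are only sufficient, and on a fixed problem a
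slower target can either help or harm. This paper gives an exact theory for
convergence that survives the addition of an irrelevant Markov variable, called a
context, to the state. For the deterministic recursion with the Bellman maximum
and a constant step-size, we prove three results about this form of stability.
First, all sufficiently slow hard and soft targets are stable if and only if the
projected Bellman equation stays uniquely solvable under every such addition, for
the given reward and for the zero reward. When rewards may depend on the context,
a joint spectral radius condition is necessary and sufficient. Second, one
time-invariant target rule is at least as safe as another on every problem if and
only if its weights are those of the other convolved with a probability
distribution. In particular, lowering a soft target gain never destroys
stability. Third, time-invariant convex averages are the only periodic linear
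rules that never do harm. Every hard period larger than one diverges on some
problem where plain Q-learning and all soft targets are stable.
\end{abstract}

\section{Introduction}

Most implementations of Q-learning bootstrap from a second parameter vector, the
target. It is either copied from the online vector every $m$ steps~\cite{mnih} or
moved toward it with a small gain $\beta$ at every step~\cite{ddpg}. When
learning is unstable, the usual remedy is to slow the target down. This practice
presumes that a slower target is never worse, and that a slow enough target
repairs whatever can be repaired.

The starting point of this paper is the analysis of Lee~\cite{lee}, in which
target updates connect deterministic linear Q-learning (DLQL) with projected
Q-value iteration (PQVI). Lee proves that all large periods and all small gains
converge when the joint spectral radius (JSR) of the PQVI matrices is below one.
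That condition has no converse, and it does not order the target updates.
Intermediate periods, intermediate gains, and the two orderings of the soft
update each need a certificate of their own. Indeed, on a single Markov decision
process (MDP) both presumptions are false: DLQL can converge while all slow
targets diverge.

We show that these failures are fragile. Append to the state a \emph{context}
that follows its own Markov chain and affects neither transitions nor rewards,
and give the learner one weight vector per context. The control problem is
unchanged, and so is the admissible range of step-sizes. We call a target rule
\emph{context-stable} if it converges exponentially on all such extensions, with
constants that do not depend on the extension. For hard and soft targets this
turns out to be the same as mere convergence on every countable extension, for
the given reward and for the zero reward.

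The main contribution is a complete description of what target updates do to
context stability. Slow targets are optimal: all large periods and all small
gains are context-stable exactly when the projected Bellman equation remains
uniquely solvable on all extensions, for those two rewards
(Theorem~\ref{thm:main}). If rewards may vary with the context, Lee's JSR
condition, restricted to the policies that can be greedy, is necessary as well as
sufficient (Theorem~\ref{thm:jsr}). Time-invariant rules are ordered as in
Blackwell's comparison of experiments: one is at least as safe as another on
every problem if and only if it is the other averaged over a random time shift
(Theorem~\ref{thm:blackwell}). Hence the stable soft gains form an interval
starting at zero, and this interval is the same for both orderings. Hard copies
lie outside this order. Among all periodic linear rules, only the time-invariant
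convex averages never do harm (Theorem~\ref{thm:harmless}).

The proofs rest on one number, the loop radius, which measures how a convex set
of error signals grows as it passes through successive contexts. We first show
that it is an exact certificate for the nonlinear recursion. We then compare it
with PQVI, and finally treat hard and soft targets. As in~\cite{lee}, all
statements concern the deterministic mean recursion. No claim is made here about
sampling noise.

\section{Related Works}

Convergence with target networks has been proved with the help of projection and
regularization~\cite{zhang}, truncation~\cite{chen}, conditions on the update
Jacobian~\cite{fellows}, and over-parameterization~\cite{che}. For the unmodified
recursion, JSR certificates were developed in~\cite{leelim} and applied to target
updates in~\cite{lee,leegeo}. These are sufficient conditions. The sufficiency
half of Theorem~\ref{thm:jsr} is a context-uniform version of Lee's theorems. For
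policy evaluation on one MDP, Wu, Greenwald, and Parr~\cite{wu} give exact
spectral conditions. They and Lim and Lee~\cite{limlee} show that the one-step
and fully fitted methods are incomparable on a single problem.

Tang, Zhou, and Li~\cite{tang} view the target as a linear filter and tune it by
a tradeoff between lag and variance. Epperlein and Wirth~\cite{epperlein} prove
that the stability region of the moving-average iteration of a linear map grows
with the window length. Their iteration has no online dynamics and no maximum,
and Corollary~\ref{cor:soft} shows that windows are ordered differently in our
setting. We are not aware of an earlier converse theorem or comparison theorem
for target updates in linear Q-learning.

Several ideas below come from other areas. Exogenous state variables are a
standard model of distraction in reinforcement learning~\cite{dietterich}.
Stability that is uniform in the size of an interconnection is the idea of string
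stability~\cite{swaroop}. That a small-gain test can become necessary once enough
perturbations are allowed is a theme of robust control~\cite{khammash}.
Bunimovich, Reber, and Webb~\cite{bunimovich,reber} give a sufficient condition
under which delays cannot destabilize a fixed network. The form of
Theorem~\ref{thm:blackwell}, and the separation step in its proof, follow
Blackwell~\cite{blackwell}.

\section{Preliminaries and Context Extensions}

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the matrix norm it induces.
For a family of vectors indexed by time or by context, it denotes the supremum of
their norms. The convex hull is $\co$, and $u^+:=\max\{u,0\}$. A \emph{kernel} is
a sequence $f=(f_j)_{j\in\Z}$ of scalars or matrices with
$\|f\|_1:=\sum_j\|f_j\|<\infty$. We write $(f*x)_k:=\sum_jf_jx_{k-j}$ and
$\hat f(z):=\sum_jf_jz^{-j}$, and $\delta_j$ is the unit mass at $j$.

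The JSR of a finite matrix family $\mathcal H$ is
$\rho(\mathcal H):=\lim_L\max\|A_L\cdots A_1\|^{1/L}$, where the maximum is over
$A_i\in\mathcal H$. The Berger--Wang theorem~\cite{berger} states that
$\rho(\mathcal H)=\limsup_L\max\rho(A_L\cdots A_1)^{1/L}$, with the ordinary
spectral radius on the right.

\subsection{Discounted MDPs with Linear Function Approximation}

An \emph{instance} consists of a finite MDP with transition matrix $P$, reward
vector $R$, and discount $\gamma\in(0,1)$, together with the following data. The
feature matrix $\Phi$ has rows $\phi(s,a)^\top$ and full column rank $n$. The
diagonal matrix $D$ holds a sampling distribution $d$ of full support. The
step-size satisfies $0<\alpha<2/\lambda_{\max}(M)$, where $M:=\Phi^\top D\Phi$.
Put $V_\theta(s):=\max_a\phi(s,a)^\top\theta$ and
\[
H:=I-\alpha M,\qquad b:=M^{-1}\Phi^\top DR,\qquad
G(\theta):=\gamma M^{-1}\Phi^\top DPV_\theta .
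\]
Then $\|H\|<1$. The projected Bellman equation is $\theta=b+G(\theta)$, and the
online update with target $\bar\theta_k$ is
\begin{equation}\label{eq:online}
\theta_{k+1}=\theta_k+\alpha\Phi^\top D(R+\gamma PV_{\bar\theta_k}-\Phi\theta_k)
=H\theta_k+(I-H)\bigl(b+G(\bar\theta_k)\bigr).
\end{equation}
The map $G$ is positively homogeneous and has a Lipschitz constant $\Lambda>0$.
For $o\in\R^n$, let $F_o(y):=G(o+y)-G(o)$.

The parameters for which a deterministic policy $\pi$ is greedy form a closed
convex cone. On this cone $G(\theta)=A_\pi\theta$, where $A_\pi$ is the PQVI mode
of~\cite{lee}. Let $\Agr$ consist of the $A_\pi$ whose cone has nonempty
interior. This is a subfamily of Lee's family $\mathcal A^{\mathrm{PQVI}}$. The
union of its cones is closed and dense, and hence equals $\R^n$. Cutting the
segment $[o,o+y]$ along these cones gives
\begin{equation}\label{eq:meanvalue}
F_o(y)\in\co(\Agr)\,y .
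\end{equation}

\subsection{Target Rules}

A \emph{target rule} sets $\bar\theta_k=\sum_{j\ge0}w_{k,j}\theta_{k-j}$. The
weights are real, periodic in $k$, exponentially decaying in $j$, and satisfy
$\sum_jw_{k,j}=1$. The recursion runs for $k\ge0$ from a bounded \emph{history}
$(\theta_k)_{k\le0}$. A rule is \emph{convex} if its weights are nonnegative. It
is \emph{stationary} if they do not depend on $k$, in which case
$\bar\theta=w*\theta$. With $w^\beta_j:=\beta(1-\beta)^j$ for $j\ge0$ and
$0<\beta\le1$, the methods of~\cite{lee} are the following.
\begin{center}
\begin{tabular}{lll}
DLQL & $\bar\theta_k=\theta_k$ & $w=\delta_0$\\
$m$-DLQL & $\bar\theta_k=\theta_{m\lfloor k/m\rfloor}$ & not stationary for $m\ge2$\\
SDLQL1 & $\bar\theta_{k+1}=(1-\beta)\bar\theta_k+\beta\theta_{k+1}$ & $w=w^\beta$\\
SDLQL2 & $\bar\theta_{k+1}=(1-\beta)\bar\theta_k+\beta\theta_k$ & $w=\delta_1*w^\beta$
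\end{tabular}
\end{center}
For $\beta<1$, every initial pair $(\theta_0,\bar\theta_0)$ arises from some
bounded history.

\subsection{Context Extensions}

Let $K$ be a stochastic matrix on a finite set $\cC$, and let $\nu$ be a
distribution of full support on $\cC$. The \emph{extension} of an instance has
states $(c,s)$, transition probabilities $K(c,c')P(s'\mid s,a)$, rewards
$R_c(s,a)$, sampling distribution $\nu\otimes d$, and features
$\nu(c)^{-1/2}e_c\otimes\phi(s,a)$. Its Gram matrix is $I\otimes M$, so it is an
instance with the same $\alpha$. Write the $c$th parameter block as
$\nu(c)^{1/2}\theta(c)$ and put $b_c:=M^{-1}\Phi^\top DR_c$. The projected Bellman
equation becomes
\begin{equation}\label{eq:pbe}
\theta(c)=b_c+\sum_{c'}K(c,c')G(\theta(c')),\qquad c\in\cC .
\end{equation}
If $o(\cdot)$ solves~\eqref{eq:pbe}, the errors $x_k:=\theta_k-o$ and
$y_k:=\bar\theta_k-o$ obey
\begin{equation}\label{eq:error}
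x_{k+1}(c)=Hx_k(c)+(I-H)\sum_{c'}K(c,c')F_{o(c')}(y_k(c')),\qquad
y_k=\sum_jw_{k,j}x_{k-j}.
\end{equation}
For countable $\cC$ we take these equations as the definition, with all functions
of $c$ bounded.

A \emph{distractor extension} is one with $R_c=R$ for all $c$. Any solution
$\theta^\star$ of the original equation then solves~\eqref{eq:pbe} as a constant
function. A distractor extension can also be read as an ensemble of learners on
the original MDP, each bootstrapping from a weighted average of the members'
target values.

\begin{definition}\label{def:stable}
Let $\cO\subset\R^n$ be nonempty. An \emph{$\cO$-extension} is an extension
together with a solution $o:\cC\to\cO$. A rule is \emph{$\cO$-stable} if there
are $C\ge1$ and $\eta\in(0,1)$ such that, on every finite $\cO$-extension and for
every history,
\begin{equation}\label{eq:stable}
\|x_k\|\le C\eta^k\sup_{j\le0}\|x_j\|,\qquad k\ge0 .
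\end{equation}
A rule is \emph{context-stable} if it is $\{\theta^\star\}$-stable for a solution
$\theta^\star$ of the original equation. It is \emph{fully context-stable} if it
is $\R^n$-stable.
\end{definition}

The choice $\cO=\{\theta^\star\}$ forces $b_c=b$, so context stability concerns
exactly the distractor extensions. The choice $\cO=\R^n$ allows rewards that
depend on the context. Since $R_c\mapsto b_c$ is onto, every pair $(K,o)$ occurs
for suitable rewards.

For an example, take one action, $n=1$, $H=4/5$, and $G(\theta)=-4\theta$. By
Lemma~\ref{lem:realize}, such data always come from an instance. DLQL converges
in one step while PQVI diverges, as in an example of~\cite{leelim}. Now add one
irrelevant bit. If the bit alternates, DLQL multiplies the error $(1,-1)$ by
$8/5$ at each step. If it flips with probability $5/8$, then~\eqref{eq:pbe} has a
line of solutions.

\section{The Loop Radius as an Exact Certificate}
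\label{sec:radius}

In this section $G$ is fixed and $H$ is any matrix with $\|H\|<1$. This freedom
lets stationary rules cover the other methods as well. PQVI is the case $H=0$,
$w=\delta_0$. Observed at its copy times, $m$-DLQL is DLQL with $H^m$ in place of
$H$. Between copies its error is at most $1+2\Lambda$ times the error at the last
copy.

Fix $\cO$ and a stationary rule $w$. The kernel $E_j:=H^{j-1}(I-H)$, $j\ge1$,
sums to $I$, and $x=E*u$ satisfies $x_{k+1}=Hx_k+(I-H)u_k$. For a bounded signal
$x:\Z\to\R^n$, define
\[
S_ox:=E*F_o(w*x),
\]
where $F_o$ acts at each time separately. This is the error produced in a context
whose only successor has solution $o$ and error $x$. For $t>0$, let
\[
X_0(t):=\{x:\|x\|\le t\},\qquad X_{L+1}(t):=\co\bigcup_{o\in\cO}S_oX_L(t).
\]
These sets are bounded, convex, and invariant under time shifts. Each $S_o$ is
Lipschitz, so it also maps the closure $\overline{X_L(t)}$ into
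$\overline{X_{L+1}(t)}$. Put
\[
g_L(t):=\sup\{\|x\|:x\in X_L(t)\},\qquad \bar g_L:=\sup_{t>0}g_L(t)/t .
\]
The numbers $\bar g_L$ are finite, and they are submultiplicative because
$X_L(t)$ lies in the ball of radius $\bar g_Lt$.

\begin{definition}
The \emph{loop radius} is $r(H,w):=\lim_L\bar g_L^{1/L}=\inf_L\bar g_L^{1/L}$.
The \emph{PQVI radius} is $r^\star:=r(0,\delta_0)$.
\end{definition}

The PQVI radius has a finite-dimensional description. Let $Z_0(t)$ be the closed
ball of radius $t$ in $\R^n$, and let
$Z_{L+1}(t):=\co\bigcup_{o\in\cO}F_o(Z_L(t))$. For PQVI, the signals in $X_L(t)$
take their values in $Z_L(t)$. For every $(H,w)$, each constant signal with value
in $Z_L(t)$ belongs to $X_L(t)$, because $E$ and $w$ preserve constants. Thus the
PQVI quantities $g^\star_L(t)$ and $\bar g^\star_L$ can be computed from
$Z_L(t)$, and
\begin{equation}\label{eq:lower}
r(H,w)\ge r^\star .
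\end{equation}

For any rule, let $\varphi_N(s)$ be the supremum of $\|x_N\|$ over all finite
$\cO$-extensions and all histories of norm at most $s$. The next lemma shows that
the worst case in the loop radius is realized by actual trajectories.

\begin{lemma}\label{lem:tree}
Suppose there is $\bar N$ such that $\min_{1\le N\le\bar N}\varphi_N(s)\le s/2$
for all $s>0$. Then $r^\star<1$. If the rule is stationary, then $r(H,w)<1$.
\end{lemma}

\begin{proof}
Consider first a stationary rule. Let $L\ge N$ and $x\in X_L(t)$. Unrolling the
definition of $X_L(t)$ for $N$ levels gives a finite rooted tree with transition
probabilities $K$ from parents to children. A node $c$ at depth $i$ carries a
point $o(c)\in\cO$ and a signal $x^c\in X_{L-i}(t)$. The root carries $x$, and
\[
x^c=\sum_{c'}K(c,c')S_{o(c')}x^{c'}\qquad\text{when }i<N .
\]
Make the leaves absorbing. This defines a finite $\cO$-extension, and the signals
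$x^c$ satisfy~\eqref{eq:error} at all nodes other than the leaves.

Run~\eqref{eq:error} from the history $(x^c_k)_{k\le0}$. By induction on time,
the trajectory at a node $c$ of depth $i$ equals $x^c$ up to time $N-i$. In
particular it equals $x_N$ at the root at time $N$. Since $X_L(t)$ is shift
invariant,
\[
g_L(t)\le\varphi_N\Bigl(\max_{0\le i\le N}g_{L-i}(t)\Bigr).
\]
The functions $\varphi_N$ are nondecreasing. For $L\ge\bar N$, the hypothesis
therefore gives $g_L(t)\le\frac12\max_{0\le i\le\bar N}g_{L-i}(t)$. The term
$i=0$ may be dropped, since if it attains the maximum then $g_L(t)=0$. Hence
$\bar g_L\le\frac12\max_{1\le i\le\bar N}\bar g_{L-i}$, so $\bar g_L\to0$ and
$r(H,w)<1$.

For an arbitrary rule, unroll a point of $Z_L(t)$ instead and use constant
signals. They satisfy~\eqref{eq:error} away from the leaves because
$\sum_jw_{k,j}=1$. The same argument gives $\bar g_L^\star\to0$.
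\end{proof}

\begin{theorem}\label{thm:exact}
A stationary rule is $\cO$-stable if and only if $r(H,w)<1$. In that
case~\eqref{eq:stable} also holds on countable $\cO$-extensions. In particular,
$m$-DLQL is $\cO$-stable if and only if $r(H^m,\delta_0)<1$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:tree}. Assume $r(H,w)<1$ and fix a finite
or countable $\cO$-extension. For signals $x_k(c)$ that are bounded on each
half-line $k\le k_0$, define
\[
(\mathbf Sx)(c):=\sum_{c'}K(c,c')S_{o(c')}x(c').
\]
If $x$ is bounded, then $(\mathbf S^Lx)(c)\in\overline{X_L(\|x\|)}$, so
$\|\mathbf S^Lx\|\le\bar g_L\|x\|$. The scalar kernel
$q:=\Lambda\,(\|E_j\|)_j*(|w_j|)_j$ is supported on $j\ge1$ and decays
exponentially, and
\begin{equation}\label{eq:lip}
\|(\mathbf S^ix-\mathbf S^ix')_k\|\le\sum_jq^{*i}_j\|x_{k-j}-x'_{k-j}\| .
\end{equation}
Choose $L$ with $\bar g_L\le1/4$, and then $J\ge1$ with
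$\sum_{j>J}q_j^{*L}\le1/4$. Finally choose $\eta\in(\|H\|,1)$ so close to one that
$\sum_jq_j\eta^{-j}<\infty$ and
\[
\bar g_L\eta^{-J}+\sum_{j>J}q^{*L}_j\eta^{-j}\le3/4 .
\]

Let $x$ be a trajectory whose history has norm $t$, and put
$\zeta:=x-\mathbf Sx$. Then $\|\zeta_k\|\le(1+\|q\|_1)t$ for $k\le0$, and
$\zeta_{k+1}=H\zeta_k$ for $k\ge0$. Thus $\|\zeta_k\|\le(1+\|q\|_1)t\eta^k$ for
all $k\in\Z$. Summing~\eqref{eq:lip} with $x'=\mathbf Sx$ over $0\le i<L$ gives
$\|x_k-(\mathbf S^Lx)_k\|\le C_1t\eta^k$, where $C_1\ge1$ does not depend on the
extension.

Now apply~\eqref{eq:lip} with $i=L$ and with $x'$ equal to $x$ on $[k-J,k-1]$ and
zero elsewhere. We obtain
\[
\|x_k\|\le C_1t\eta^k+\bar g_L\max_{1\le j\le J}\|x_{k-j}\|
+\sum_{j>J}q_j^{*L}\|x_{k-j}\| .
\]
The bound $\|x_k\|\le4C_1t\eta^k$ holds for $k\le0$, and this inequality extends
it to all $k$ by induction.
\end{proof}

Definition~\ref{def:stable} asks for a uniform rate. The following result shows
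that convergence alone already provides one.

\begin{proposition}\label{prop:qual}
Let $\theta^\star=b+G(\theta^\star)$. A stationary rule is
$\{\theta^\star\}$-stable if and only if the following holds on every finite or
countable distractor extension: all trajectories converge to $\theta^\star$
uniformly in $c$, and when $R$ is replaced by zero they converge to $0$ uniformly
in $c$.
\end{proposition}

\begin{proof}
Write $F:=F_{\theta^\star}$, and let $\varphi_N^0$ be $\varphi_N$ for
$\cO=\{0\}$, which corresponds to the zero reward. We have
\begin{equation}\label{eq:infinity}
\|F(y)-G(y)\|\le2\Lambda\|\theta^\star\|\qquad\text{for all }y .
\end{equation}
Compare the two error recursions from the same history and use the homogeneity of
$G$. This gives $|\varphi_N(s)-s\varphi^0_N(1)|\le c_N$, with $c_N$ independent
of $s$. If~\eqref{eq:stable} holds for $\{\theta^\star\}$, letting $s\to\infty$
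shows that it holds for $\{0\}$. Theorem~\ref{thm:exact} then gives both
convergence statements.

Conversely, assume both statements. Then $\varphi_N(s)\to0$ for each $s$, since
otherwise a disjoint union of finite extensions would carry a trajectory that
does not converge uniformly. Likewise $\varphi^0_N(1)\to0$. Choose $N_1$ with
$\varphi^0_{N_1}(1)\le1/4$. Then $\varphi_{N_1}(s)\le s/2$ for all $s$ above some
$s_1\ge1$.

Near $\theta^\star$, only actions that are greedy at $\theta^\star$ attain the
maximum. So there is $\epsilon>0$ with $F(\lambda y)=\lambda F(y)$ whenever
$\|y\|\le\epsilon$ and $0\le\lambda\le1$. We know that $\varphi_N(1)\to0$, and
$\varphi_N(s)=O(s)$ for each fixed $N$. Hence some $s_0\in(0,1]$ satisfies
$\|w\|_1\varphi_N(s_0)\le\epsilon$ for all $N\ge0$. A trajectory with history of
norm at most $s_0$ therefore remains a trajectory when multiplied by
$\lambda\in[0,1]$. It follows that $\varphi_N(s)\le(s/s_0)\varphi_N(s_0)$ for
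$s\le s_0$.

Choose $N_2$ with $\varphi_{N_2}(s_1)\le s_0/2$. Then $\varphi_{N_2}(s)\le s/2$
for all $s\le s_1$. Lemma~\ref{lem:tree} and Theorem~\ref{thm:exact} complete the
proof.
\end{proof}

\section{Projected Q-Value Iteration as the Well-Posedness Benchmark}

By Lemma~\ref{lem:tree}, no target rule is stable unless $r^\star<1$. We now show
that slow targets attain this limit, and then express it as a property of the
projected Bellman equation.

\begin{lemma}\label{lem:limit}
For every $\cO$, we have $r(H^m,\delta_0)\to r^\star$ as $m\to\infty$. Both
$r(H,w^\beta)$ and $r(H,\delta_1*w^\beta)$ tend to $r^\star$ as
$\beta\downarrow0$.
\end{lemma}

\begin{proof}
Let $w$ be stationary and convex, and put $\epsilon:=\|w*E-(w*\delta_1)I\|_1$. We
claim that for $x\in X_L(t)$, every value of $y:=w*x$ lies within distance
\[
\Delta_L:=\bigl((1+\epsilon)^L-1\bigr)\Lambda^Lt
\]
of $Z_L(t)$. This is clear for $L=0$. If it holds for $L$, then
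$\|y\|\le(1+\epsilon)^L\Lambda^Lt$. The signal $w*S_ox$ is within
$\epsilon\Lambda\|y\|$ of $w*\delta_1*F_o(y)$, whose values are within
$\Lambda\Delta_L$ of the convex set $Z_{L+1}(t)$. The two errors add up to at most
$\Delta_{L+1}$, and convex combinations preserve this bound. The claim follows,
and it gives
\[
\bar g_{L+1}\le\Lambda\|E\|_1
\Bigl(\bar g_L^\star+\bigl((1+\epsilon)^L-1\bigr)\Lambda^L\Bigr).
\]
For $(H^m,\delta_0)$ we have $\epsilon\le3\|H\|^m/(1-\|H\|^m)$. For both soft
rules $\|\delta_1*w-w\|_1=2\beta$, so $\epsilon\le2\beta\sum_j(j-1)\|E_j\|$. In
each case $\epsilon\to0$ and $\|E\|_1$ stays bounded. Hence
$\limsup r\le(C\bar g_L^\star)^{1/(L+1)}$ for every $L$, with $C$ independent of
$L$. Let $L\to\infty$ and use~\eqref{eq:lower}.
\end{proof}

The next theorem says that uniqueness of the solution is the only thing a slow
target needs.

\begin{theorem}\label{thm:main}
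For every instance, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For the reward $R$ and for the zero reward, the projected Bellman equation
of every finite or countable distractor extension has exactly one bounded
solution.
\item Some target rule is context-stable.
\item $m$-DLQL is context-stable for all sufficiently large $m$.
\item SDLQL1 and SDLQL2 are context-stable for all sufficiently small $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each statement provides a solution $\theta^\star$. Take $\cO=\{\theta^\star\}$ and
write $F:=F_{\theta^\star}$. By Lemma~\ref{lem:tree}, Theorem~\ref{thm:exact}, and
Lemma~\ref{lem:limit}, each of (ii)--(iv) is equivalent to $r^\star<1$. If
$r^\star<1$, then Proposition~\ref{prop:qual} applied to PQVI gives~(i), because
every solution is a fixed point of PQVI.

Assume (i). We first claim that a bounded set $Z$ with $Z\subset\co F(Z)$
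contains no nonzero point. Given $z\in Z$, write $z$ as a finite convex
combination of images of points of $Z$, and repeat with those points. This
produces a countable set $\cC\subset Z$ containing $z$, and a stochastic matrix
$K$ with $c=\sum_{c'}K(c,c')F(c')$ for all $c\in\cC$. Then
$\theta(c):=\theta^\star+c$ is a bounded solution on a distractor extension, so
$z=0$. The zero reward gives the same claim with $G$ in place of $F$.

Fix $t$ and suppose that $g_L^\star(t)$ is unbounded in $L$. Let $Z$ be the set of
all limits of sequences $z_i/s_i$ such that
\[
L_i\to\infty,\qquad z_i\in Z_{L_i}(t),\qquad s_i\ge\max_{l\le L_i}g^\star_l(t).
\]
This set lies in the unit ball. It contains a unit vector, as one sees by taking
the indices at which $g_L^\star(t)$ reaches a new maximum. By Carath\'eodory's
theorem, each $z_i$ is a convex combination of $n+1$ points $F(z_{i,l})$ with
$z_{i,l}\in Z_{L_i-1}(t)$. Along a subsequence the weights converge, and each
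$z_{i,l}/s_i$ converges to a point of $Z$. Since $s_i\to\infty$,
\eqref{eq:infinity} and homogeneity give $Z\subset\co G(Z)$. This contradicts the
claim.

Thus $g_L^\star(t)$ is bounded. The same extraction without rescaling shows that
the set $Z$ of limits of sequences $z_i\in Z_{L_i}(t)$, $L_i\to\infty$, satisfies
$Z\subset\co F(Z)$. Hence $Z=\{0\}$ and $g_L^\star(t)\to0$. After $L$ steps from
an error of norm at most $t$, the PQVI error in every context lies in
$\overline{Z_L(t)}$. So PQVI converges uniformly on every distractor extension.
The argument applies equally to the zero reward. Proposition~\ref{prop:qual} and
Theorem~\ref{thm:exact} give $r^\star<1$.
\end{proof}

When (i) fails, some extension has no solution or several solutions for one of
the two rewards. No method whose equilibria are the solutions can then be globally
stable, so the obstruction does not come from the target update. We next let the
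rewards depend on the context, which gives the converse to Lee's certificate.

\begin{theorem}\label{thm:jsr}
For $\cO=\R^n$ we have $r^\star=\rho(\Agr)$. Consequently, some target rule is
fully context-stable if and only if $\rho(\Agr)<1$. In that case all large periods
and all small gains are fully context-stable, and every finite extension has a
unique solution for all rewards. If $\rho(\Agr)>1$, then some finite extension
has infinitely many solutions.
\end{theorem}

\begin{proof}
Given $z$ and $A_\pi\in\Agr$, a point $o$ far enough inside the cone of $\pi$
satisfies $F_o(z)=A_\pi z$. Together with~\eqref{eq:meanvalue}, this shows that
\[
Z_L(t)=\co\{A_L\cdots A_1z:\|z\|\le t,\ A_i\in\Agr\}.
\]
Hence $r^\star=\rho(\Agr)$. The stability statements follow from
Lemma~\ref{lem:tree}, Theorem~\ref{thm:exact}, and Lemma~\ref{lem:limit}.
By~\eqref{eq:meanvalue}, the $L$th iterate of the right-hand side
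of~\eqref{eq:pbe} has Lipschitz constant at most $\bar g_L^\star$. If
$r^\star<1$, it is a contraction for large $L$, which gives a unique solution.

If $\rho(\Agr)>1$, the Berger--Wang theorem gives $A_1,\dots,A_L\in\Agr$ and a
complex vector $v\ne0$ with $A_L\cdots A_1v=\lambda v$ and $|\lambda|>1$. Take
$p\ge3$ so large that $1/\lambda=\sum_l\kappa_l\omega^l$ for a probability vector
$\kappa$, where $\omega:=e^{2\pi\mathrm i/p}$. Use the contexts
$(i,j)\in\{1,\dots,L\}\times\Z_p$. For $i>1$, let $(i,j)$ move to $(i-1,j)$. Let
$(1,j)$ move to $(L,j+l)$ with probability $\kappa_l$. Choose $o(i,j)$ in the
interior of the cone of $A_i$, and choose rewards that make $o$ a solution. Put
\[
x(i,j):=\operatorname{Re}(\omega^jA_{i-1}\cdots A_1v).
\]
Then $x\ne0$, and substitution shows that $o+\epsilon x$ solves~\eqref{eq:pbe} for
all small $\epsilon$.
\end{proof}

Thus the regime of~\cite{lee} in which DLQL is stable and PQVI is unstable
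disappears once contexts are allowed. Theorem~\ref{thm:main} also weakens Lee's
hypothesis on the original MDP, because
$r^\star\le\rho(\Agr)\le\rho(\mathcal A^{\mathrm{PQVI}})$ for
$\cO=\{\theta^\star\}$. The gap can be arbitrarily large. Take $n=2$ and zero
reward, let the second coordinate of $G$ vanish, and let the first be
$\mu\theta_1$ clipped to $[-|\theta_2|,|\theta_2|]$. Then $r^\star=0$, while
$\rho(\Agr)\ge\mu$.

The loop radius also identifies what a slow target accomplishes. If $M=I$ and
$\alpha\le1$, then $E$ is a probability kernel times $I$. The DLQL signals in
$X_L(t)$ then take values in $\overline{Z_L(t)}$, so $r(H,\delta_0)=r^\star$.
Since $r^\star$ does not depend on the basis of the feature space, slow targets
are context-stable exactly when plain Q-learning would be context-stable after
whitening the features.

\section{$m$-DLQL: Periodic Hard Targets Can Destroy Stability}

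Long periods are optimal, but a given period carries no guarantee relative to
DLQL. A periodic rule moves error from one frequency to another, and this can
close a feedback loop that every stationary rule leaves nearly open.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$, $\alpha>0$, and a target rule that is not stationary, such
as $m$-DLQL with $m\ge2$. There is an instance with one action on which every
stationary convex rule is fully context-stable, while the given rule has an
unbounded trajectory on the instance itself.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The stable rules in this theorem include DLQL and both soft updates at every
gain. The diverging rule may also be a soft update whose gain follows a
nonconstant periodic schedule.

\section{SDLQL: Soft Targets and the Blackwell Order}

For stationary rules there is a complete comparison theorem. We say that $w'$ is
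a \emph{garbling} of $w$ if $w'=\kappa*w$ for a probability distribution $\kappa$
on $\Z$.

\begin{theorem}\label{thm:blackwell}
For stationary rules $w$ and $w'$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $w'$ is a garbling of $w$.
\item $r(H,w')\le r(H,w)$ for every instance and every $\cO$.
\item On every instance where $w$ is context-stable, so is $w'$.
\item On every instance where $w$ is context-stable, all trajectories of $w'$ on
the instance itself are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and mark the objects that belong to $w'$ with a prime. We show by
induction that $X'_L(t)\subset\overline{X_L(t)}$. This is clear for $L=0$. The set
$\overline{X_L(t)}$ is bounded, closed, convex, and shift invariant, so it
contains $\kappa*x$ whenever it contains $x$. For $x\in X_L'(t)$ we therefore have
\[
S'_ox=E*F_o(w*\kappa*x)=S_o(\kappa*x)\in\overline{X_{L+1}(t)} .
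\]
Taking convex hulls completes the induction and proves~(ii).
Theorem~\ref{thm:exact} shows that (ii) implies (iii). The extension with one
context shows that (iii) implies (iv). Appendix~\ref{app:blackwell} proves that
(iv) implies (i).
\end{proof}

The first implication has a direct reading. A context can branch at random into
copies of a subproblem whose learning is shifted in time. Any averaging over lags
that a target could perform can therefore already be performed by the
environment.

\begin{corollary}\label{cor:soft}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For every instance and every $\cO$, SDLQL1 and SDLQL2 have the same loop
radius. It is nondecreasing in $\beta$, tends to $r^\star$ as
$\beta\downarrow0$, and equals the DLQL radius at $\beta=1$. The set of
$\cO$-stable gains is empty, an interval $(0,\beta^\star)$, or $(0,1]$.
\item For any $0<\beta<\beta'\le1$, there is an instance on which gain $\beta$ is
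context-stable and gain $\beta'$ has an unbounded trajectory.
\item The uniform average of the last $N'$ iterates is context-stable on every
instance where that of the last $N$ iterates is context-stable if and only if $N$
divides $N'$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The two orderings are garblings of each other, with $\kappa=\delta_{\pm1}$.
For $\beta<\beta'$,
\[
\frac{\hat w^{\beta}(z)}{\hat w^{\beta'}(z)}
=\frac{\beta}{\beta'}\Bigl(1+\frac{(\beta'-\beta)z^{-1}}{1-(1-\beta)z^{-1}}\Bigr).
\]
This series has nonnegative coefficients and equals one at $z=1$, so $w^\beta$ is
a garbling of $w^{\beta'}$. The limit is Lemma~\ref{lem:limit}. The estimate
$\|S'_ox-S_ox\|\le\Lambda\|E\|_1\|w'-w\|_1\|x\|$ shows that each $\bar g_L$ is
continuous in $\beta$. The set where some $\bar g_L<1$ is thus relatively open in
$(0,1]$.

(ii) Garbling cannot increase the largest weight, so $w^{\beta'}$ is not a
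garbling of $w^\beta$.

(iii) If $N$ divides $N'$, take $\kappa$ uniform on $\{0,N,\dots,N'-N\}$.
Otherwise the transform of the window of length $N$ vanishes at
$e^{2\pi\mathrm i/N}$, and that of the window of length $N'$ does not.
\end{proof}

Contexts cannot be dropped from part~(i). Consider the instance with one action
and
\[
H=\begin{bmatrix}1/2&0\\0&7/8\end{bmatrix},\qquad
G=\begin{bmatrix}1/2&1/2\\-2&2\end{bmatrix}.
\]
The DLQL matrix $H+(I-H)G$ has nonreal eigenvalues with product $29/32$, so DLQL
converges. For small $\beta$, the soft recursions have eigenvalues
$1+\beta\mu+o(\beta)$, where $\mu$ runs over the eigenvalues of $G-I$. These have
real part $1/4$, so all small gains diverge. All large periods diverge too,
because $\det G=2$.

Combining the last two sections singles out the rules that can be added to
Q-learning without risk.

\begin{theorem}\label{thm:harmless}
A target rule is context-stable on every instance where DLQL is context-stable if
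and only if it is stationary and convex.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:hard} excludes the rules that are not stationary. By
Theorem~\ref{thm:blackwell}, a stationary rule has the property exactly when it is
a garbling of $\delta_0$, that is, when its weights are nonnegative.
\end{proof}

\section{Conclusion}

Once convergence is required to survive an exogenous context, the effect of
target updates on deterministic linear Q-learning can be described exactly. Slow
hard and soft targets converge whenever the projected Bellman equation remains
uniquely solvable, and no rule does better. With rewards that depend on the
context, the JSR of the greedy PQVI modes is the exact threshold.

The two standard mechanisms agree in the slow limit but differ before it. Lowering
a soft gain is a garbling, so it never loses stability, and the order of the
online and target steps is irrelevant. Every hard period above one can lose
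stability that plain Q-learning has. Whether the same order holds for the sampled
recursion at a constant step-size remains open.

\appendix

\section{Realizing Prescribed Dynamics by an MDP}

Call a function on $\R^n$ \emph{admissible} if it is a difference of two maxima
of finitely many linear forms. Admissible functions form a vector space. They are
closed under maximum and minimum, because
$\max\{f-g,f'-g'\}=\max\{f+g',f'+g\}-(g+g')$.

\begin{lemma}\label{lem:realize}
Let $\gamma\in(0,1)$ and $\alpha>0$. Let $H$ be diagonal with entries in $(0,1)$,
and let $G:\R^n\to\R^n$ have admissible coordinates. Then some instance with zero
reward has these $\gamma$, $\alpha$, $H$, and $G$. If $G$ is linear, one action
suffices.
\end{lemma}

\begin{proof}
Put $M:=(I-H)/\alpha$ and write
$MG(\theta)=\sum_{i=1}^Nu_i\max_av_{i,a}^\top\theta$ with vectors $u_i$ and
$v_{i,a}$. Repeat linear forms if necessary, so that all maxima use the same
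action set. Use states $s_i,s_i'$ for $i\le N$, states $s''_l$ for $l\le n$, and a
state $s_0$ with zero features. Every action leads from $s_i$ to $s_i'$, and from
all other states to $s_0$.

Give sampling mass $p:=1/(2N+n+1)$ to each $s_i$ and each $s_l''$, mass
$p'\in(0,p]$ to each $s'_i$, and the rest to $s_0$. Split each mass equally among
the actions. Set
\[
\phi(s_i,a):=\epsilon u_i,\qquad \phi(s_i',a):=v_{i,a}/(\gamma\epsilon p).
\]
Then $\gamma\Phi^\top DPV_\theta=MG(\theta)$. Choose $\epsilon$ small and then
$p'$ small, so that the contribution $M'$ of these states to the Gram matrix
satisfies $M'\prec M$. Let $\phi(s''_l,a)$ be the $l$th column of
$((M-M')/p)^{1/2}$. Then $\Phi^\top D\Phi=M\succ0$ and
$\alpha\lambda_{\max}(M)<1$.
\end{proof}

For $h\in(0,1)$, let $E^h_j:=(1-h)h^{j-1}$, $j\ge1$, be the online kernel of a
coordinate with diagonal entry $h$. Let $\cE$ be the real span of these kernels.

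\begin{lemma}\label{lem:dense}
The space $\cE$ is dense in $\ell^1(\{1,2,\dots\})$.
\end{lemma}

\begin{proof}
A bounded sequence that annihilates every $E^h$ defines a power series vanishing
on $(0,1)$, so it is zero. The Hahn--Banach theorem gives the claim.
\end{proof}

\section{Argument for Theorem~\ref{thm:hard}}
\label{app:hard}

Let $p$ be a period of the rule, and let $W$ denote its action on signals, with
the weights extended periodically to all $k\in\Z$. Put
$\omega:=e^{2\pi\mathrm i/p}$ and expand
$w_{k,j}=\sum_{i\in\Z_p}\omega^{ik}v_{i,j}$. For $|z|\ge1$, the operator $W$ maps
the signal $z^k$ to
\begin{equation}\label{eq:alias}
\sum_{i\in\Z_p}\hat v_i(z)(\omega^iz)^k .
\end{equation}
Since the rule is not stationary, $v_l\ne0$ for some $l\ne0$. Since it is real,
$v_{-l}=\overline{v_l}\ne0$. Both transforms are analytic near the unit circle,
so they have finitely many zeros on it. Choose $z_0$ with
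\[
|z_0|=1,\qquad z_0^{2p}\ne1,\qquad \hat v_l(z_0)\,\hat v_{-l}(\omega^lz_0)\ne0 .
\]
The $p$ points $\omega^iz_0$ and their conjugates are then $2p$ distinct points.

We claim that there are $f_1,f_2\in\cE$ and $z$ with $|z|>1$ such that
$\|f_1*f_2\|_1<1$ and
\begin{equation}\label{eq:interp}
\hat f_1(\omega^iz)=\frac{\mathbf 1_{\{i=0\}}}{\hat v_{-l}(\omega^lz)},\qquad
\hat f_2(\omega^iz)=\frac{\mathbf 1_{\{i=l\}}}{\hat v_l(z)},\qquad i\in\Z_p .
\end{equation}
Choose two smooth functions on the unit circle that have disjoint supports,
commute with complex conjugation, and take the values~\eqref{eq:interp} for
$z=z_0$. They are the transforms of real kernels $f_1^0,f_2^0\in\ell^1(\Z)$ with
$f_1^0*f_2^0=0$. Let $J\to\infty$ along multiples of $p$ for which $z_0^J\to1$.
The mass of $\delta_J*f_i^0$ on the nonpositive integers tends to zero. By
Lemma~\ref{lem:dense}, there are $f_i\in\cE$ with
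$\|f_i-\delta_J*f_i^0\|_1\to0$. Along this sequence the norms $\|f_i\|_1$ are
bounded, $\|f_1*f_2\|_1\to0$, and the errors in~\eqref{eq:interp} at $z_0$ tend to
zero. The errors still tend to zero at $z=\sigma_Jz_0$ if $\sigma_J>1$ tends to
one fast enough.

It remains to remove these errors. By Lagrange interpolation, the map
$f\mapsto(\hat f(\omega^iz_0))_i$ sends the real kernels supported on
$\{1,\dots,2p\}$ onto $\mathbb C^p$. By density it is an isomorphism on some fixed
subspace of $\cE$ of real dimension $2p$. Its inverse on that subspace stays
bounded when $z_0$ is replaced by a nearby $z$. Corrections from this subspace
therefore make~\eqref{eq:interp} exact, and their norms tend to zero. This proves
the claim.

Write $f_i=\sum_hc_{i,h}E^h$, where $h$ ranges over a finite subset of $(0,1)$.
Use coordinates $\theta(i,h)$ for $i=1,2$, and let $H$ have the entry $h$ at
$(i,h)$. Define
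\[
\xi_i(\theta):=\sum_hc_{i,h}\theta(i,h),\qquad
G(\theta)(1,h):=\xi_2(\theta),\qquad G(\theta)(2,h):=\xi_1(\theta).
\]
Lemma~\ref{lem:realize} gives an instance with one action. Since $G$ is linear,
$S_o=S$ does not depend on $o$. For a stationary convex rule $w$,
\[
\xi_i(S^2x)=f_1*f_2*w*w*\xi_i(x),\qquad i=1,2,
\]
and $\|Sx\|$ is bounded by a constant times $\max_i\|\xi_i(x)\|$. Hence
$r(H,w)\le\|f_1*f_2\|_1^{1/2}<1$ for $\cO=\R^n$, and Theorem~\ref{thm:exact}
applies.

For the given rule, put $u^1_k:=\operatorname{Re}z^k$ and
$u^2_k:=\operatorname{Re}(\omega^lz)^k$. Equations~\eqref{eq:alias}
and~\eqref{eq:interp} give $f_2*Wu^1=u^2$ and $f_1*Wu^2=u^1$. Define
\[
\theta(1,h):=E^h*Wu^2,\qquad \theta(2,h):=E^h*Wu^1 .
\]
Then $\xi_i(\theta)=u^i$, so $\theta=E*G(W\theta)$. This is a trajectory
of~\eqref{eq:online} with bounded history. It is unbounded because $|z|>1$. \qed

\section{Argument for Theorem~\ref{thm:blackwell}}
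\label{app:blackwell}

Suppose that $w'$ is not a garbling of $w$. We construct an instance with zero
reward on which $w$ is context-stable and $w'$ has an unbounded trajectory. The
instance circulates a pulse around a ring. The Bellman maximum reads the position
of the pulse from the target and emits the next pulse.

\paragraph{Separation.}
The set $\{\kappa*w:\kappa\ge0,\ \|\kappa\|_1\le1\}$ is convex. It is weak-star
compact in $\ell^1(\Z)=c_0(\Z)^*$, because convolution with $w$ is the adjoint of
a bounded operator on $c_0(\Z)$. It does not contain $w'$, since $w'=\kappa*w$
would force $\sum_j\kappa_j=1$. Separate $w'$ strictly from this set by an element
of $c_0(\Z)$, then truncate and rescale that element. We obtain a finitely
supported kernel $f$ such that $B:=f*w$ and $B':=f*w'$ satisfy
\[
\tau_0:=\sup_sB_s^+<1<\max_sB'_s .
\]
The sequence $B'$ has finitely many maximizers, and its other values stay away
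from the maximum. For $s\ne s'$, the equation $B'_s=B'_{s'}$ is a nontrivial
linear condition on finitely supported $f$, because $w'$ is not periodic. After a
small perturbation of $f$, we may thus assume that $B'$ has a unique maximizer
$s_0$. After a shift, we may assume that $f$ is supported on positive integers.

\paragraph{Filters on a ring.}
For an integer $p\ge2$, kernels $f^0,\dots,f^{p-1}$ supported on positive
integers, and $\sigma\ge1$, define
\[
\tau:=\sum_s\max_j\,(f^j*w)_s^+,\qquad
\chi(i):=\sum_{j=0}^{p-1}\ \sum_{s\equiv i+j}(f^j*w')_s\,\sigma^{-s},\quad i\in\Z_p,
\]
where congruences are modulo $p$. Start with $f^j=\delta_j*f/p$ and $\sigma=1$.
Then $\chi(i)=\sum_{s\equiv i}B'_s$, and
\[
\tau\le\tau_0+\frac1p\sum_{l\ge1}\sup_{s>l}|B_s| .
\]
The last series converges because $B$ decays exponentially. For large $p$ we
therefore have $\tau<1$, and $\chi$ has the unique maximizer $s_0\bmod p$, with a
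value above one.

Fix such a $p$. These properties persist under small $\ell^1$ changes of the
$f^j$ and a small increase of $\sigma$. By Lemma~\ref{lem:dense}, we may assume
that $f^j=\sum_hc_{j,h}E^h$ with $h$ in a finite subset of $(0,1)$, and that
$\sigma>1$. Put $\lambda:=\chi(s_0)>1$, and choose $\mu$ with
$\mu\bigl(\lambda-\max_{i\ne s_0}\chi(i)\bigr)\ge\lambda$.

\paragraph{The instance.}
Use coordinates $\theta(i,h)$ for $i\in\Z_p$, and let $H$ have the entry $h$ at
$(i,h)$. Define
\begin{align*}
Y_i(\theta)&:=\sum_{j=0}^{p-1}\sum_hc_{j,h}\,\theta(i+j,h),\\
\psi_i&:=\min\Bigl\{Y_i^+,\ \mu\bigl(Y_i-\max_{i'\ne i}Y_{i'}\bigr)^+\Bigr\},\\
G(\theta)(i,h)&:=\lambda^{-1}\psi_{i+s_0}(\theta).
\end{align*}
These coordinates are admissible, so Lemma~\ref{lem:realize} gives an instance
with $\theta^\star=0$. For an $\R^p$-valued signal $u$, define the signal $Tu$ by
$(Tu)(i,h):=E^h*u(i)$. For $v=w$ or $v=w'$,
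\begin{equation}\label{eq:Y}
Y_i\bigl((v*Tu)_k\bigr)=\sum_s\sum_{j=0}^{p-1}(f^j*v)_s\,u_{k-s}(i+j).
\end{equation}

\paragraph{The rule $w$ is context-stable.}
Let $U(t)$ be the convex set of signals with $u_k(i)\ge0$ and $\sum_iu_k(i)\le t$
for all $k$. Since $\psi_i\ge0$ and $G(\theta)(i,h)$ does not depend on $h$, we
have $X_1(t)\subset TU(Ct)$ for a constant $C$. If $u\in U(t)$ and $v=w$,
then~\eqref{eq:Y} is at most $\tau t$. At any point at most one $\psi_i$ is
nonzero, and $\psi_i\le Y_i^+$. Hence $S_0(TU(t))\subset TU(\tau t)$. By
convexity, $X_{L+1}(t)\subset TU(C\tau^Lt)$, so $r(H,w)\le\tau<1$ for
$\cO=\{0\}$. Theorem~\ref{thm:exact} gives context stability.

\paragraph{The rule $w'$ diverges.}
Let $u_k(i):=\sigma^k\mathbf 1_{\{i\equiv-k\}}$ and $\theta:=Tu$. With $v=w'$,
equation~\eqref{eq:Y} gives $Y_i((w'*\theta)_k)=\sigma^k\chi(i+k)$. By the choice
of $\mu$, the value of $\psi_i$ at this point is $\lambda\sigma^k$ for
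$i\equiv s_0-k$ and zero otherwise. Therefore $G((w'*\theta)_k)(i,h)=u_k(i)$,
which means that $\theta=E*G(w'*\theta)$. This is a trajectory
of~\eqref{eq:online} with bounded history. It is unbounded because $\sigma>1$.
\qed

\end{document}
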